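# Federated Sampling with Momentum in a Cube-Root Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian federated learning asks for a sample from a posterior $\pi\propto\exp(-F(x)-\mu|x|^2/2)$ on $\mathbb R^d$, where the convex loss $F$ is spread over several workers. We study how many communication rounds this takes when each round may contain polynomially many gradient queries. If the trace of the Hessian of $F$ is at most $S$, we show that $\tilde O((S/\mu)^{1/3})$ expected rounds suffice, and that this is optimal up to logarithms when $d\ge S/\mu$. The dimension and the accuracy enter the number of rounds only through logarithms. For a nonsmooth $\rho$-Lipschitz loss, the same method needs $\tilde O((\rho^2/\mu)^{1/3})$ rounds, compared with the earlier dimension-free bound $\tilde O(\rho^2/\mu)$. In that case our lower bound has exponent $1/4$, so a gap remains.

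## 1 Introduction

A trained model is more useful when its uncertainty is known, and the Bayesian way to measure uncertainty is to sample from the posterior. When the data stay with the workers, every adaptive step of a Markov chain costs a communication round. A worker can evaluate many gradients within one round, but a chain has little use for them. We therefore ask: *how many rounds does log-concave sampling require?*

For optimization, FedNAG [1] saves rounds by synchronizing the momentum together with the weights and running many iterations between aggregations. Its analysis restarts a virtual centralized trajectory at each aggregation and controls the distance to it through a gradient divergence, a device from [2].

Our sampler has a similar structure, and one step of its analysis uses this device. In each round:

1. The aggregator distributes weights $\mathbf w$ and momentum $\mathbf v$.
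2. The workers evaluate gradients around the whole segment from $\mathbf w$ to $\mathbf w+\mathbf v$.
3. The averaged answers support many iterations without further communication. Unlike in FedNAG, these run at the aggregator.

The weights are functions on a two-dimensional torus. They minimize a random convex objective whose minimizer, evaluated at one point, is nearly a posterior sample.

The analysis has three steps. First, we smooth the loss at a decreasing sequence of scales and show that consecutive minimizers are only $\tilde O(\sqrt{S/\mu})$ smoothing radii apart. Second, we use virtual updates to show that momentum covers a distance of $m$ radii in $\tilde O(m^{2/3})$ rounds. Third, we convert the result into a total variation guarantee. We then prove lower bounds for all randomized algorithms in the same model.

## 2 Related Works

### 2.1 Federated and Parallel Sampling

Table 1 lists the closest bounds that we know. Here $\kappa$ is the condition number, which can be as large as $1+S/\mu$ under our trace assumption.

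**Table 1: Rounds needed for sampling**

| Method | Loss | Rounds |
|---|---|---|
| FA-HMC [3] (Wasserstein error) | smooth Hessian, fixed $\kappa$ | $\tilde O(\sqrt d/\varepsilon)$ |
| Parallel Langevin [5] | smooth | $\tilde O(\kappa)$ |
| Smoothed Picard HMC with a bouncy sampler [6] | smooth | $\tilde O(\kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4})$ |
| Proximal sampler [10] | $\rho$-Lipschitz | $\tilde O(\rho^2/\mu)$ |
| This paper | Hessian trace at most $S$ | $\tilde\Theta((S/\mu)^{1/3})$ |
| This paper | $\rho$-Lipschitz | $\tilde O((\rho^2/\mu)^{1/3})$ |

The dimension dependence of [3] is improved in [4]. For constant $\kappa$, $d^{o(1)}$ sequential queries suffice [7]. Bounds in terms of the Hessian trace appear in [8], [9], with polynomial dependence on $1/\varepsilon$. The round lower bounds of [11] concern errors much smaller than the inverse of the number of queries per round, which is outside our regime.

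### 2.2 Momentum in Parallel Optimization

The exponent $2/3$ for acceleration with local models comes from work on Monteiro–Svaiter acceleration and ball oracles [12]–[14]. Theorem 2 is a variant of that result, proved here in the form we need. Searching around a segment appears in [16], and the reweighted Gaussian estimator is from [15]. Our hard instances adapt the chains of [20], [21].

### 2.3 Sampling as Optimization

Parisi and Sourlas [17] discovered that a Gibbs measure is the one-point law of a random elliptic equation in two extra dimensions. Rigorous versions are given in [18], [19]. We use the theorem of [19] without reproving it. Our main observation is that the distance between two such solutions is controlled by the symmetrized Kullback–Leibler divergence of their Gibbs measures, in a norm that also controls pointwise values up to a logarithm.

## 3 System Model and Preliminaries

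### 3.1 Overview

Worker $i\in\{1,\dots,N\}$ holds $D_i$ samples and a convex loss $F_i:\mathbb R^d\to\mathbb R$. With $D=\sum_iD_i$, the target is
$$\pi(dx)\propto e^{-F(x)-\mu|x|^2/2}\,dx,\qquad F=\sum_i\frac{D_i}{D}F_i .$$
In one *round*, the aggregator specifies at most $Q$ points. Each worker returns its value and a subgradient at each point, and the aggregator averages the answers. We count rounds, not bits.

We assume one of the following, with known constants.

- **(T)** $\nabla F$ is Lipschitz, $\Delta F\le S$ almost everywhere, and $|\nabla F(0)|\le G$.
- **(L)** $F$ is $\rho$-Lipschitz. In this case put $S=\rho^2$ and $G=\rho$.

Rescaling $x$ makes $\mu=1$ and replaces $(S,G)$ by $(S/\mu,G/\sqrt\mu)$. From now on $\mu=1$, and we enlarge $S$ if necessary so that $S\ge1$. In both cases $|\nabla F(x)|\le G+S|x|$.

For an accuracy $\varepsilon\in(0,1/2]$, put
$$P=(d+S+G)/\varepsilon,\qquad \ell=\log P .$$
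The letter $C$ denotes absolute constants. A quantity is *polynomial* if it is at most $P^C$.

### 3.2 Algorithm

#### 3.2.1 Smoothed Losses

For $\xi\sim N(0,I_d)$, define
$$f_t(x)=\mathbb E F(a_tx+b_t\xi),\qquad 
(a_t,b_t)=\begin{cases}(1,\sqrt{2t})&\text{under (T)},\\ (e^{-t},\sqrt{1-e^{-2t}})&\text{under (L)}.\end{cases}$$
In both cases $b_t/a_t\ge\sqrt{2t}$. Let $\pi_t\propto e^{-f_t-|x|^2/2}$, so that $\pi_0=\pi$.

The *levels* are $t_0=P^4,\ t_0/2,\ t_0/4,\dots,t_*$, where $t_*$ is the first value not exceeding $\varepsilon^2/(100S)$. There are $O(\ell)$ levels.

#### 3.2.2 Weights

Let $\mathbb T=(\mathbb R/2\pi L\mathbb Z)^2$, with area $|\mathbb T|$. Let $e$ range over its real $L^2$-orthonormal Fourier basis, with frequencies $\omega_e\in L^{-1}\mathbb Z^2$. The weight space $\mathcal H$ consists of the $\mathbb R^d$-valued trigonometric polynomials with frequencies $|\omega|\le M$. Its norm is
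$$\|\mathbf u\|^2=\int_{\mathbb T}\big(|\mathbf u|^2+|\nabla\mathbf u|^2\big).$$
We take $L=C_1\ell$ and $M=P^{C_1}$ for a sufficiently large absolute constant $C_1$.

The aggregator draws independent $\xi_e\sim N(0,I_d)$ once and sets
$$\psi=\sqrt{4\pi}\sum_{|\omega_e|\le M}\frac{\xi_e\,e}{1+|\omega_e|^2},\qquad 
J_t(\mathbf u)=\tfrac12\|\mathbf u\|^2+\int_{\mathbb T}f_t\big(\psi(z)+\mathbf u(z)\big)\,dz. \tag{1}$$
Write $\mathbf u_t=\arg\min_{\mathcal H}J_t$ and $\phi_t=\psi+\mathbf u_t$.

The kernel $k_z=\sum_{|\omega_e|\le M}e(z)e/(1+|\omega_e|^2)$ satisfies $\langle k_zc,\mathbf u\rangle=c\cdot\mathbf u(z)$ for $c\in\mathbb R^d$. Hence
$$\sup_z|\mathbf u(z)|\le\chi\|\mathbf u\|,\qquad \chi^2=\|k_z\|^2=\frac1{|\mathbb T|}\sum_{|\omega|\le M}\frac1{1+|\omega|^2}=\Theta(\log M). \tag{2}$$

#### 3.2.3 Global Aggregation

Fix a level $t$ and put $r=\sqrt t/(2\chi)$. Round $k$ starts from $(\mathbf w_{k-1},\mathbf v_{k-1})$ and works in the convex tube
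$$\mathcal C_k=\{\mathbf w_{k-1}+\lambda\mathbf v_{k-1}+\mathbf y:\ 0\le\lambda\le1,\ \|\mathbf y\|\le r\}.$$
Place *anchors* along the central segment at spacing at most $r$. For each anchor $\bar{\mathbf y}$ and each $m=0,\dots,\tau$, draw an independent batch of $n$ pairs $(Z,\xi)$, with $Z$ uniform on $\mathbb T$ and $\xi\sim N(0,I_d)$. Query all the points
$$X=a_t\big(\psi(Z)+\bar{\mathbf y}(Z)\big)+b_t\xi$$
in a single round.

#### 3.2.4 Local Updates

For $\mathbf y\in\mathcal C_k$, take a nearest anchor $\bar{\mathbf y}$ and put $h=a_t(\mathbf y(Z)-\bar{\mathbf y}(Z))/b_t$. Batch $m$ of that anchor gives the estimate
$$\hat{\mathbf g}_m(\mathbf y)=\mathbf y+\frac{a_t|\mathbb T|}{n}\sum_{(Z,\xi)}e^{h\cdot\xi-|h|^2/2}\,k_Z\,\nabla F(X). \tag{3}$$
Starting from $\mathbf y_0=\mathbf w_{k-1}$, the aggregator computes
$$\mathbf y_{m+1}=\operatorname{Proj}_{\mathcal C_k}\big(\mathbf y_m-\hat{\mathbf g}_m(\mathbf y_m)/\beta\big),\qquad 0\le m<\tau, \tag{4}$$
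and sets $\mathbf w_k=\mathbf y_\tau$ and $\mathbf g_k=\hat{\mathbf g}_\tau(\mathbf y_\tau)$.

Put $\theta=P^{-3}$ and $\zeta=\varepsilon\theta/(20\chi)$. The constant $\beta$ is fixed in Section 3.3.1. Appendix C fixes $\Lambda=O(\ell)$ and the polynomial quantities $\bar K,\tau,n$.

**Algorithm 1.** An aborted run outputs $0$.

1. Draw $\psi$. Abort if $\|\psi\|^2>10\,\mathbb E\|\psi\|^2/\varepsilon$. Set $\mathbf w=0$.
2. For $t=t_0,t_0/2,\dots,t_*$, set $\mathbf w_0=\mathbf w$ and $\mathbf v_0=0$, and repeat for $k=1,2,\dots$:
   - Perform one global aggregation and the local updates (4).
   - If $\|\mathbf g_k\|\le\zeta$, set $\mathbf w=\mathbf w_k$ and end the level.
   - Otherwise abort if $k=\bar K$, and if $k<\bar K$ set
$$\mathbf v_k=\mathbf v_{k-1}-(\mathbf w_k-\mathbf w_{k-1})-\frac{rk}{\Lambda}\frac{\mathbf g_k}{\|\mathbf g_k\|}. \tag{5}$$
3. Output $(\psi(0)+\mathbf w(0))\cos\theta+\xi\sin\theta$, with a fresh $\xi\sim N(0,I_d)$.

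### 3.3 Preliminary Analysis

#### 3.3.1 Properties of $J_t$

For $t>0$, the function $f_t$ is smooth and convex. Under (T), $\|\nabla^2f_t\|\le S$. Under (L), $\nabla^2f_t=(a_t^2/b_t)\,\mathbb E[\nabla F(a_tx+b_t\xi)\xi^{\mathsf T}]$ has norm at most $\rho/\sqrt{2t}$. We can therefore fix a polynomial $\beta$ such that, at every level,
$$\|\nabla^2f_t\|\le\beta-1,\qquad|\nabla f_t(0)|\le\beta .$$
Then $J_t$ is $1$-strongly convex and $\beta$-smooth on $\mathcal H$, and
$$\nabla J_t(\mathbf y)=\mathbf y+\int_{\mathbb T}k_z\nabla f_t\big(\psi(z)+\mathbf y(z)\big)dz,\qquad \|\mathbf u_t\|\le\|\nabla J_t(0)\|\le\|\nabla f_t(\psi)\|_{L^2}. \tag{6}$$
A $1$-strongly log-concave law has mean squared distance at most $d$ from its mode. In particular, each $\pi_t$ has a polynomial second moment.

#### 3.3.2 Divergence of Gradient

An estimate has *divergence at most* $\delta$ if $\|\hat{\mathbf g}_m(\mathbf y_m)-\nabla J_t(\mathbf y_m)\|\le\delta$.

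**Lemma 1.** *Suppose that $\psi$ and the anchors have polynomial norm. Conditionally on the preceding computation, each estimate has divergence at most $\delta$ except with probability $P^C/(n\delta^2)$.*

*Proof.* The point $\mathbf y_m$ is independent of the batches with index $m$. It lies within $2r$ of its anchor, so (2) gives $|h|\le1$. The weight $e^{h\cdot\xi-|h|^2/2}$ shifts $\xi$ by $h$. By (6), the estimate (3) is therefore unbiased.

The squared weight is $e^{|h|^2}$ times the weight that shifts $\xi$ by $2h$. Since $\nabla F$ grows at most linearly, each summand has a polynomial second moment. Chebyshev's inequality finishes the proof. ∎

#### 3.3.3 Virtual Updates

At each aggregation we restart a virtual sequence from $\tilde{\mathbf y}_0=\mathbf w_{k-1}$. It follows (4) with the exact gradient $\nabla J_t$. The exact update is a contraction with factor $1-1/\beta$. If all divergences are at most $\delta$, then
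$$\|\mathbf y_m-\tilde{\mathbf y}_m\|\le\frac\delta\beta\sum_{j<m}(1-1/\beta)^j\le\delta. \tag{7}$$

#### 3.3.4 Dimensional Reduction

We use the following result for convex potentials without a spatial cutoff.

**Fact 1 (Albeverio, De Vecchi and Gubinelli [19]).** *Let $V:\mathbb R^d\to[0,\infty)$ be smooth and convex, and suppose that $V$ and its first two derivatives grow at most exponentially. Let $\Xi$ be an $\mathbb R^d$-valued standard white noise on $\mathbb R^2$. The equation*
$$(1-\Delta)\varphi+\nabla V(\varphi)=\Xi$$
*has a continuous solution, in the sense of distributions, that is a measurable function of $\Xi$ and has the following property. For every $z\in\mathbb R^2$, the density of $\varphi(z)$ is proportional to $\exp\big(-4\pi(V(y)+|y|^2/2)\big)$.*

## 4 Convergence Analysis

We first bound the distance to be travelled at each level. We then bound the number of rounds this takes, and finally the error of the output.

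### 4.1 Bounding $\|\mathbf u_t-\mathbf u_{2t}\|$

**Theorem 1.** *If $C_1$ is large enough, then for every level $t$ and every $z\in\mathbb T$,*
$$W_2\big(\operatorname{Law}\phi_t(z),\pi_t\big)\le\varepsilon\theta/10 .$$
*Moreover, $\mathbb E\|\mathbf u_{t_0}\|^2\le CSt_0|\mathbb T|$, and every later level satisfies*
$$\mathbb E\|\mathbf u_t-\mathbf u_{2t}\|^2\le3St|\mathbb T| .$$

The proof is in Appendix A.

① **Dimension.** One round reveals $J_t$ within a radius of about $\sqrt t$, and the next minimizer is about $\sqrt{St}$ away. Their ratio contains no power of $d$. Under (L) this relies on $\phi_t(z)$ being nearly distributed as $\pi_t$, because the pointwise smoothing error can be of order $\rho\sqrt{td}$.

② **Two extra dimensions.** Fact 1 requires a two-dimensional domain. Two is also the largest dimension in which (2) loses only a logarithm.

### 4.2 Bounding the Rounds at One Level

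**Theorem 2.** *Fix a level and let $R=\|\mathbf w_0-\mathbf u_t\|$. Put*
$$K=2\big\lceil\max\{\Lambda,(\Lambda R/r)^{2/3}\}\big\rceil ,$$
*and assume $K\le\bar K$. Suppose that, in each of the first $K$ rounds performed, $\mathcal C_k\cup\{\mathbf u_t\}$ has diameter at most $B$ and all divergences are at most $\delta$. Suppose also that*
$$\delta\le\frac{r\zeta}{20\beta B},\qquad\tau\ge\beta\log\frac B\delta,\qquad\Lambda\ge1,\qquad\Lambda>20\log\frac{2\beta R}{\zeta}.$$
*Then the level ends within $K$ rounds, at a point within $2\zeta$ of $\mathbf u_t$.*

The proof is in Appendix B.

① **Effect of momentum.** If only the weights were distributed, the tube would be a ball, and the weights would move at most $r$ per round. A level would then take order $R/r$ rounds. Distributing the momentum is what lowers the final exponent from $1/2$ to $1/3$.

### 4.3 Bounding the Sampling Error

**Theorem 3.** *Under (T) or (L), the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$. Every round has polynomially many queries, and the expected number of rounds is*
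$$O\big(S^{1/3}\ell^{8/3}\big).$$

The proof is in Appendix C. In the original units, the bound is $\tilde O(1+(S/\mu)^{1/3})$ under (T) and $\tilde O(1+(\rho^2/\mu)^{1/3})$ under (L).

① **Initialization.** No warm start is needed. Under (T), the initial gradient bound $G$ enters the number of rounds only through $\ell$.

② **Logistic regression.** For the total logistic loss of $D$ observations with features of norm at most one, (T) holds with $S=D/4$. The posterior can be sampled in $\tilde O(1+(D/\mu)^{1/3})$ rounds, however the data are divided.

③ **Convex bodies.** Let a convex body $\mathcal K$ contain the unit ball, and let $g$ be its gauge. Then $F=2d(g-1)_+$ satisfies (L) with $\rho=2d$. The Gaussian measure of $(1+s)\mathcal K$ is at most $e^{sd}$ times that of $\mathcal K$, so
$$1/\pi(\mathcal K)\le\int_0^\infty2d\,e^{-2ds}e^{sd}\,ds=2 .$$
By rejection, the standard Gaussian restricted to $\mathcal K$ can be sampled in $\tilde O(d^{2/3})$ rounds of first-order queries to $g$.

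## 5 Comparison with Arbitrary Algorithms

The next theorem allows randomization, queries of any norm, and unlimited computation at the aggregator.

**Theorem 4.** *Let $\gamma^2=16\log(100d^2Q)$. Suppose that an algorithm makes at most $Q$ queries per round and has total variation error at most $1/2$ on every instance of a class below. Then on some instance it uses at least $k/4$ rounds in expectation, where*
$$k=\Big\lfloor\Big(\frac{\min\{S,d\}}{72\gamma^2}\Big)^{1/3}\Big\rfloor\quad\text{for (T) with }G=S,$$
$$k=\Big\lfloor\min\Big\{\Big(\frac{\rho}{36\gamma}\Big)^{1/2},\Big(\frac d{32\gamma^2}\Big)^{1/3}\Big\}\Big\rfloor\quad\text{for (L)}.$$

The proof is in Appendix D.

① **Case (T).** For polynomial $Q$ we have $\gamma^2=O(\ell)$. Theorems 3 and 4 then determine the round complexity as $\tilde\Theta((S/\mu)^{1/3})$ whenever $d\ge S/\mu\ge1$.

② **Case (L).** The optimal dimension-free exponent of $\rho^2/\mu$ lies between $1/4$ and $1/3$. We do not determine it.

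## 6 Conclusion

We have turned posterior sampling into a sequence of random convex problems and solved them by distributing both weights and momentum in each round. For losses with bounded Hessian trace, this gives the optimal cube-root number of rounds, up to logarithms. For nonsmooth Lipschitz losses it gives the same upper bound. The exact Lipschitz exponent remains open, as does the smallest number of queries per round that supports these rates.

## Appendix A: Proof of Theorem 1

Lemma 2 compares the smoothed targets. Lemma 3 transfers Fact 1 to the finite-dimensional problem (1). Strong convexity then combines the two.

**Lemma 2.** *For $s\ge t\ge0$,*
$$\mathrm{KL}(\pi_t\|\pi_s)+\mathrm{KL}(\pi_s\|\pi_t)=\mathbb E_{\pi_t}[f_s-f_t]-\mathbb E_{\pi_s}[f_s-f_t]\le2S(s-t).$$

*Proof.* The identity holds because the normalizing constants cancel.

Under (T), $\partial_uf_u=\Delta f_u\in[0,S]$. Hence $0\le f_s-f_t\le S(s-t)$.

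Under (L), $\partial_uf_u=\Delta f_u-x\cdot\nabla f_u$ for $u>0$, and every $f_u$ is $\rho$-Lipschitz. For $q\in\{s,t\}$, integration by parts gives
$$\big|\mathbb E_{\pi_q}[\partial_uf_u]\big|=\big|\mathbb E_{\pi_q}[\nabla f_u\cdot\nabla f_q]\big|\le\rho^2 .$$
Integrate over $u\in(t,s)$. ∎

**Lemma 3.** *There is an absolute constant $C_0$, independent of $C_1$, such that for every level $t$ and every $z$,*
$$W_2^2\big(\operatorname{Law}\phi_t(z),\pi_t\big)\le P^{C_0}(e^{-L}+M^{-2}).$$

*Proof.* Write $f=f_t$ and $\sigma=\sqrt{4\pi}$. All polynomial bounds in this proof are independent of $L$ and $M$.

*Step 1: the plane.* Let $x_*$ be the mode of $\pi_t$, so that $\nabla f(x_*)=-x_*$. Apply Fact 1 to
$$V(y)=\sigma^{-2}\big(f(x_*+\sigma y)-f(x_*)+\sigma x_*\cdot y\big),$$
which is nonnegative and convex and has bounded Hessian. Then $\Phi=x_*+\sigma\varphi$ solves
$$(1-\Delta)\Phi+\nabla f(\Phi)=\sigma\Xi, \tag{8}$$
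and $\Phi(z)\sim\pi_t$ for every $z$.

*Step 2: the torus.* Regard the restriction of $\Xi$ to $[-\pi L,\pi L)^2$ as a white noise on $\mathbb T$. Let $\bar\psi=\sigma(1-\Delta)^{-1}\Xi$ on $\mathbb T$. This is the series in (1) without the frequency cutoff. It has a continuous version by Kolmogorov's criterion. We may take $\psi=\Pi\bar\psi$, where $\Pi$ projects onto the frequencies $|\omega|\le M$. Comparing Fourier sums with integrals gives
$$\mathbb E|\bar\psi(z)|^2\le Cd,\qquad\mathbb E|(I-\Pi)\bar\psi(z)|^2\le Cd/M^2. \tag{9}$$

Let $\bar{\mathbf u}$ minimize $\frac12\|\mathbf u\|^2+\int f(\bar\psi+\mathbf u)$ over all of $H^1(\mathbb T;\mathbb R^d)$, and put $\bar\phi=\bar\psi+\bar{\mathbf u}$. The Euler–Lagrange equation is $(1-\Delta)\bar{\mathbf u}=-\nabla f(\bar\phi)\in L^2$. Thus $\bar{\mathbf u}\in H^2$ is continuous, and $\bar\phi$ solves (8) inside the square.

As in (6), $\|\bar{\mathbf u}\|\le\|\nabla f(\bar\psi)\|_{L^2}$, so
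$$\mathbb E\|\bar{\mathbf u}\|^2\le P^C|\mathbb T|. \tag{10}$$
The minimizers are unique, so the joint law of $(\bar\psi,\bar\phi,\phi_t)$ is invariant under translations of $\mathbb T$. In particular, $\mathbb E|\bar\phi(z)|^2\le P^C$.

Inside the square, $Y=\Phi-\bar\phi$ satisfies $\Delta Y=Y+\nabla f(\Phi)-\nabla f(\bar\phi)$. The right side is continuous, so $Y\in W^{2,p}_{\rm loc}$ for every finite $p$. Monotonicity of $\nabla f$ gives
$$\Delta|Y|^2\ge2Y\cdot\Delta Y\ge|Y|^2 .$$
Let $m(s)$ be the average of $|Y|^2$ over the circle of radius $s\le2L$ about the origin. The divergence theorem gives $s\,m'(s)\ge\int_0^su\,m(u)\,du$. Iterating this inequality,
$$m(s)\ge m(0)\sum_{j\ge0}\frac{(s/2)^{2j}}{(j!)^2}\ge m(0)\cosh(s/2).$$
Taking expectations at $s=2L$ yields $\mathbb E|Y(0)|^2\le P^Ce^{-L}$.

*Step 3: the cutoff.* Put $\mathbf d=\Pi\bar{\mathbf u}-\mathbf u_t=\Pi\bar\phi-\phi_t\in\mathcal H$. Test both Euler–Lagrange equations against $\mathbf d$ and use monotonicity:
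$$\|\mathbf d\|^2=-\int\big(\nabla f(\bar\phi)-\nabla f(\phi_t)\big)\cdot\mathbf d\le-\int\big(\nabla f(\bar\phi)-\nabla f(\Pi\bar\phi)\big)\cdot\mathbf d .$$
It follows that $\|\bar\phi-\phi_t\|_{L^2}\le\beta\|(I-\Pi)\bar\phi\|_{L^2}$. Also $\|(I-\Pi)\bar{\mathbf u}\|_{L^2}\le\|\bar{\mathbf u}\|/M$. By (9), (10) and translation invariance,
$$\mathbb E|\bar\phi(0)-\phi_t(0)|^2\le P^CM^{-2}.$$
Together with Step 2, this proves the claim at $z=0$, and hence at every $z$. ∎

*Proof of Theorem 1.* The first claim follows from Lemma 3 when $C_1$ is large.

Let $s=2t$ be the level preceding $t$. Strong convexity of $J_s$ and $J_t$ gives
$$\|\mathbf u_s-\mathbf u_t\|^2\le J_s(\mathbf u_t)-J_s(\mathbf u_s)+J_t(\mathbf u_s)-J_t(\mathbf u_t)=\int_{\mathbb T}\big[(f_s-f_t)(\phi_t)-(f_s-f_t)(\phi_s)\big].$$
Take expectations, and replace the laws of $\phi_t(z)$ and $\phi_s(z)$ by $\pi_t$ and $\pi_s$. We have $|\nabla(f_s-f_t)(x)|\le2\beta(1+|x|)$. By Cauchy–Schwarz and Lemma 3, the replacement changes the integrand by at most $P^C(e^{-L}+M^{-2})^{1/2}$, with $C$ independent of $C_1$. For large $C_1$ this is at most $St_*$. Lemma 2 now gives $\mathbb E\|\mathbf u_s-\mathbf u_t\|^2\le3St|\mathbb T|$.

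It remains to treat the first level. Under (L), (6) gives $\|\mathbf u_{t_0}\|^2\le S|\mathbb T|$. Under (T), we have $J_0\le J_{t_0}\le J_0+St_0|\mathbb T|$. Strong convexity therefore gives
$$\tfrac12\|\mathbf u_{t_0}\|^2\le J_{t_0}(0)-\min J_{t_0}\le St_0|\mathbb T|+\tfrac12\|\nabla F(\psi)\|_{L^2}^2 .$$
Finally, $\mathbb E|\nabla F(\psi(z))|^2\le2G^2+CS^2d\le Ct_0$. ∎

## Appendix B: Proof of Theorem 2

We derive two inequalities from the virtual updates and then combine them using the momentum. Write
$$J=J_t,\qquad E_k=J(\mathbf w_k)-J(\mathbf u_t),\qquad\mathbf q_k=\mathbf w_k+\mathbf v_k .$$

**Lemma 4.** *If the level does not end in round $k$, then*
$$E_{k-1}-E_k\ge\tfrac r2\|\mathbf g_k\|,\qquad E_k\le\langle\mathbf g_k,\mathbf q_{k-1}-\mathbf u_t\rangle .$$

*Proof.* Let $\mathbf w^\circ$ minimize $J$ over $\mathcal C_k$. It is the fixed point of the virtual update, so $\|\tilde{\mathbf y}_\tau-\mathbf w^\circ\|\le e^{-\tau/\beta}B\le\delta$. By (7),
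$$\|\mathbf w_k-\mathbf w^\circ\|\le2\delta,\qquad\|\mathbf g_k-\nabla J(\mathbf w^\circ)\|\le3\beta\delta .$$
For $\mathbf y\in\mathcal C_k$ we have $\langle\nabla J(\mathbf w^\circ),\mathbf y-\mathbf w^\circ\rangle\ge0$. Also $\|\nabla J(\mathbf w^\circ)\|\le\beta B$. Consequently,
$$\langle\mathbf g_k,\mathbf y-\mathbf w_k\rangle\ge-5\beta B\delta\ge-r\zeta/4 .$$
Choose $\mathbf y=\mathbf y'-r\mathbf g_k/\|\mathbf g_k\|$, where $\mathbf y'$ is an endpoint of the central segment. Since $\|\mathbf g_k\|>\zeta$,
$$\langle\mathbf g_k,\mathbf y'-\mathbf w_k\rangle\ge\tfrac34r\|\mathbf g_k\|\qquad\text{for }\mathbf y'\in\{\mathbf w_{k-1},\mathbf q_{k-1}\}. \tag{11}$$
Convexity and the divergence bound give
$$E_{k-1}-E_k\ge\langle\mathbf g_k,\mathbf w_{k-1}-\mathbf w_k\rangle-\delta B,\qquad E_k\le\langle\mathbf g_k,\mathbf w_k-\mathbf u_t\rangle+\delta B .$$
Both claims follow from (11) and $\delta B\le r\|\mathbf g_k\|/4$. ∎

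*Proof of Theorem 2.* Since $B\ge2r$, we have $\delta\le\zeta/2$. When the level ends, $\|\nabla J(\mathbf w_k)\|\le2\zeta$, and so $\|\mathbf w_k-\mathbf u_t\|\le2\zeta$.

Suppose that the level has not ended after $K=2m$ rounds, and define $\mathbf v_k$ by (5) for all $k\le2m$. In each of these rounds $\|\nabla J(\mathbf w_k)\|\ge\zeta/2$, so $E_k\ge\zeta^2/(8\beta)$.

Put $c_k=E_k/\|\mathbf g_k\|$ and $s_k=rk/\Lambda$. By (5), $\mathbf q_k=\mathbf q_{k-1}-s_k\mathbf g_k/\|\mathbf g_k\|$. The second inequality of Lemma 4 gives
$$\|\mathbf q_k-\mathbf u_t\|^2\le\|\mathbf q_{k-1}-\mathbf u_t\|^2-2s_kc_k+s_k^2 .$$
Sum over $k\le2m$ and use $R^2\le m^3r^2/\Lambda^2$:
$$2\sum_{k\le2m}s_kc_k\le R^2+8m^3r^2/\Lambda^2\le9m^3r^2/\Lambda^2 .$$
Hence the average of $c_{m+1},\dots,c_{2m}$ is at most $9mr/(2\Lambda)$.

The first inequality of Lemma 4 says that $E_{k-1}/E_k\ge1+r/(2c_k)$. The function $c\mapsto\log(1+r/(2c))$ is convex and decreasing, and $m\ge\Lambda$. Therefore
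$$\log\frac{E_m}{E_{2m}}\ge m\log\Big(1+\frac\Lambda{9m}\Big)\ge\frac\Lambda{10}.$$
On the other hand, $E_m\le E_0\le\beta R^2/2$. The left side is thus at most $2\log(2\beta R/\zeta)<\Lambda/10$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

*Parameters.* By Markov's inequality, Step 1 aborts with probability at most $\varepsilon/10$. Otherwise $\|\psi\|$ is polynomial, because $\mathbb E\|\psi\|^2=4\pi d|\mathbb T|\chi^2$. By (6), there is then a deterministic polynomial $U$ that bounds every $\|\mathbf u_t\|$. Put $\bar R=2U+2\zeta$, and make the following choices in order.

1. Take $\Lambda=O(\ell)$ with $\Lambda\ge1$ and $\Lambda>20\log(2\beta\bar R/\zeta)$.
2. Let $\bar K$ be the value of $K$ in Theorem 2 for $R=\bar R$ and the smallest radius $r$.
3. At each level, take $B=4r\bar K^2+\bar R$, $\delta=r\zeta/(20\beta B)$ and $\tau=\lceil\beta\log(B/\delta)\rceil$.

We have $\|\mathbf q_k-\mathbf w_0\|\le r\bar K^2$. By induction, $\mathcal C_k$ lies within $r\bar K^2+kr$ of $\mathbf w_0$. Thus $B$ is a valid diameter bound whenever $R\le\bar R$. The same bound shows that the anchors have polynomial norm, and that at most $4\bar K^2+2$ are needed per round.

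Let $K_{\max}=O(\ell\bar K)$ bound the total number of rounds. By Lemma 1 and a union bound, a polynomial $n$ makes every divergence at most $\delta$, except with probability $\varepsilon/(10K_{\max})$. The number of queries per round is then polynomial.

Call a run *good* if it passes Step 1 and all divergences are at most $\delta$. In a good run, Theorem 2 applies to each level in turn, with $R\le\bar R$.

*Rounds.* Runs that are not good contribute at most $1$ to the expected number of rounds. In a good run, the first level has $R=\|\mathbf u_{t_0}\|$, and each later level has $R\le\|\mathbf u_{2t}-\mathbf u_t\|+2\zeta$. Also $2\zeta/r\le\theta\sqrt{8S}\le1$. Theorem 1 gives
$$\mathbb E\big[(R/r)^2\,\mathbf 1_{\rm good}\big]\le CS\chi^2|\mathbb T|\le CS\ell^3 .$$
By Theorem 2 and Jensen's inequality, one level costs $O(S^{1/3}\ell^{5/3})$ expected rounds. There are $O(\ell)$ levels.

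*Accuracy.* Let $\mathsf O$ be the Markov kernel $x\mapsto x\cos\theta+\xi\sin\theta$. Its laws from $x$ and $x'$ are within total variation distance $|x-x'|/\theta$. In a good run, (2) gives $|\psi(0)+\mathbf w(0)-\phi_{t_*}(0)|\le2\chi\zeta$. By Theorem 1,
$$\mathrm{TV}(\text{output},\pi_{t_*}\mathsf O)\le\frac{2\varepsilon}{10}+\frac{2\chi\zeta+\varepsilon\theta/10}{\theta}=\frac{4\varepsilon}{10}.$$
Lemma 2 and Pinsker's inequality give $\mathrm{TV}(\pi_{t_*}\mathsf O,\pi\mathsf O)\le\sqrt{St_*}\le\varepsilon/10$.

For the last comparison we use Pisier's rotation argument. Let $p\propto e^{-F}$ be the density of $\pi$ with respect to $N(0,I_d)$. By reversibility, $\pi\mathsf O$ has density $\mathsf Op$. For independent standard Gaussians $x$ and $\xi$, the point $x_\alpha=x\cos\alpha+\xi\sin\alpha$ and its derivative $\dot x_\alpha$ are independent standard Gaussians. Hence
$$2\,\mathrm{TV}(\pi\mathsf O,\pi)\le\int_0^\theta\mathbb E|\nabla p(x_\alpha)\cdot\dot x_\alpha|\,d\alpha\le\theta\,\mathbb E_\pi|\nabla F|\le\theta\big(G+S(G+\sqrt d)\big)\le\frac\varepsilon5 .$$
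The three errors sum to less than $\varepsilon$. ∎

## Appendix D: Proof of Theorem 4

We construct losses that reveal one direction per round, and show that a typical sample depends on the last direction.

Assume $k\ge1$, and give every worker the same loss. In both cases $d\ge32k^3\gamma^2$. Let $e_1,\dots,e_k$ be a uniformly random orthonormal system in $\mathbb R^d$. Put
$$x_j=e_j\cdot x,\qquad\nu(x)=\gamma\sqrt{1+|x|^2/d},\qquad b=8k\gamma,\qquad A=18k^2\gamma .$$
The function $\nu$ is convex, with $|\nabla\nu|\le\gamma/\sqrt d$ and $\Delta\nu\le\gamma$.

### D.1 The Instances

For (T), let $H(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. With the convention $x_0=b$, define
$$F=A\sum_{j=0}^{k-1}m_j,\qquad m_j=\nu+H(x_j-x_{j+1}-\nu).$$
The map $(s,\nu)\mapsto\nu+H(s-\nu)$ is convex and nondecreasing in $\nu$, so $F$ is convex. Its gradient is Lipschitz, and almost everywhere
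$$\Delta m_j\le\gamma+(\sqrt2+\gamma/\sqrt d)^2\le4\gamma .$$
Thus $\Delta F\le72k^3\gamma^2\le S$. Also $|\nabla F(0)|=A\le S$.

For (L), define
$$F=A\max_{1\le j\le k}\big\{(2(k-j)+1)\nu-x_j\big\}.$$
This function is convex, with Lipschitz constant at most $A(1+2k\gamma/\sqrt d)\le2A\le\rho$. The oracle returns the gradient of the first maximal term.

Let $F^{(i)}$ be obtained from $F$ by deleting the $H$ terms with $j\ge i$ in case (T), and the terms with $j>i$ in case (L). It depends only on $e_1,\dots,e_i$. The oracles of $F$ and $F^{(i)}$ agree at every $x$ such that
$$|x_j|\le\nu(x)/2\qquad\text{for all }j\ge i. \tag{12}$$

### D.2 The Target Avoids $\mathcal B=\{x_k\le\nu/2\}$

Let $\bar x=b\sum_je_j$. Then $|\bar x|^2/2=32k^3\gamma^2\le d$, and so $\mathbb E\nu(\bar x+\xi)\le2\gamma$. A Gaussian shift and Jensen's inequality give $\log\mathbb Ee^{-F(\xi)}\ge-\mathbb EF(\bar x+\xi)-|\bar x|^2/2$. Therefore
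$$\log\pi(\mathcal B)\le-\inf_{\mathcal B}F+\mathbb EF(\bar x+\xi)+32k^3\gamma^2. \tag{13}$$

In case (T), $m_j\le\nu+(x_j-x_{j+1})_+$, so $\mathbb EF(\bar x+\xi)\le3Ak\gamma$. Also $m_j\ge\max\{\nu,\ x_j-x_{j+1}-1/2\}$. On $\mathcal B$, the sum $\sum_jm_j$ is therefore at least $\nu$ and at least $b-k/2-\nu/2$. Together these give $F\ge5Ak\gamma$ on $\mathcal B$.

In case (L), the term $j=k$ shows that $F\ge0$ on $\mathcal B$. Moreover, $\mathbb EF(\bar x+\xi)\le A(4k\gamma-b+k)\le-3Ak\gamma$.

In both cases, (13) is at most $-2Ak\gamma+32k^3\gamma^2\le-4$. Hence $\pi(\mathcal B)<0.02$.

### D.3 A Short Run Ends in $\mathcal B$

Simulate the algorithm for at most $k-1$ rounds, answering round $i$ with $F^{(i)}$. Treat an output as a query of the following round.

A query $x$ in round $i$ depends only on the algorithm's randomness and on $e_1,\dots,e_{i-1}$. Conditionally on these, each $e_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Since $\nu(x)\ge\gamma|x|/\sqrt d$, the spherical cap bound gives
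$$\Pr\big(|x_j|>\nu(x)/2\big)\le2e^{-\gamma^2/16}.$$
There are at most $k^2Q$ pairs of a query and an index. Thus (12) holds for all simulated queries with probability at least $0.98$. On this event the simulation agrees with the true run, and any output produced within $k-1$ rounds lies in $\mathcal B$.

Suppose that the expected number of rounds is less than $k/4$ on every instance. By Markov's inequality, the algorithm stops within $k-1$ rounds with probability at least $3/4$. For some choice of $e_1,\dots,e_k$, its output then lies in $\mathcal B$ with probability at least $0.73$. Since $\pi(\mathcal B)<0.02$, its total variation error exceeds $1/2$, a contradiction. ∎
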